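# Universal Compressive Sensing via a Gaussian Random Filter from O(S log n) Samples

Claude

*Autonomous unpublished manuscript*

*Abstract:*

Li, Xiang and Li proposed to sense an n-dimensional signal by randomly sampling both the signal and its convolution with a white Gaussian filter. They stated that, in any orthonormal basis, ℓ₁ minimization recovers an S-sparse signal with random signs from order S log n + log³ n samples. We show that this statement is false: in one basis, ℓ₁ minimization needs at least order S log S log n samples. We then obtain a stronger conclusion from the same measurements with a different polynomial-time decoder. For any fixed failure probability, O(S log n) samples recover an arbitrary fixed signal up to a constant times its best S-term ℓ₂ error. Neither random signs nor the log³ n term is needed. For S ≤ n^{1−ε}, this order is optimal among all linear measurements.

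## I. INTRODUCTION

Classical sampling ties the number of samples to the bandwidth of a signal, whereas compressive sensing ties it to the number of significant coefficients. Let $x_0=\Psi\alpha_0\in\mathbb R^n$, where $\Psi$ is a real orthogonal matrix and $\alpha_0$ is close to a vector with $S$ nonzero entries. One records

$$y=\Phi x_0\in\mathbb R^m,\qquad m\ll n, \tag{1.1}$$

and usually reconstructs by solving

$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad \Phi\Psi\alpha=y. \tag{1.2}$$

A random $\Phi$ is called *universal* if its guarantee is the same for every fixed $\Psi$. Dense Gaussian matrices are universal, but a filter followed by a sampler is much easier to build.

In [2], Romberg showed that a filter with unimodular random spectrum is universal with order $S\log n+\log^3n$ samples, provided the signs of $\alpha_0$ are random. For prescribed signs, his coherence bound and the theorem of Candès and Plan [3] give order $S\log^2n$. In [1], Li, Xiang and Li took a white Gaussian filter, added a second branch that samples the signal directly, and stated Romberg's bound for this system.

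Later results on white filters depend on the basis. Xiang, Li and Li [4] pay for the coherence between $\Psi$ and the Fourier basis. For $\Psi=I$, James and Rauhut [5] recover a fixed signal from order $S\log n$ samples, and Krahmer, Mendelson and Rauhut [6] recover all sparse signals from order $S\log^2S\log^2n$. Mendelson, Rauhut and Ward [7] reduce the latter to $S\log(en/S)$ when $S\lesssim\sqrt{n/\log n}$, and remark that their method does not readily extend to other bases. General sampling theorems, such as those of Kueng and Gross [8] and of Burstein, Iosevich and Krause [9], need small matrix entries. In the two-branch system the entries can be as large as $\sqrt n$.

This paper keeps the measurements of [1]. We show that (1.2) cannot attain the rate $S\log n$ in every basis, and we give a decoder that does. To our knowledge, it is the first polynomial-time guarantee of this order for a subsampled convolution with arbitrary basis and arbitrary signs.

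The main step is to show that the two branches together give each coefficient a test function whose supremum norm is typically $O(1)$. The construction clips and iterates, as Lyubarskii and Vershynin [10] do for Kashin representations. Their uniform uncertainty principle is replaced here by a commutator identity on Gaussian space. The decoder borrows stagewise selection from [11], the use of fresh samples from [12], and weighting by supremum norms from [13]. The failure of (1.2) caused by spiky columns, and Proposition 2.3, have analogues for independent rows in the work of Lecué and Mendelson [14].

## II. MAIN RESULTS

Let $n\ge3$ and $\xi\sim N(0,I_n)$. As in [1], set

$$(Hx)(t)=\sum_{s\in\mathbb Z_n}\xi_s\,x(t-s),\qquad H_c=\begin{bmatrix}H\\ \sqrt n\,I\end{bmatrix}.$$

Let $\Omega$ be a uniformly random set of $m$ of the $2n$ rows, independent of $\xi$, and let $\Phi$ consist of these rows. Write $\sigma_S(\alpha)$ for the $\ell_2$ distance from $\alpha$ to the set of $S$-sparse vectors. The letters $c,C$ denote positive absolute constants.

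**THEOREM 2.1.**

*There is a randomized decoder, with input $(\Psi,\xi,\Omega,y,S,\delta)$, that has the following property. Fix any orthonormal basis $\Psi$, any $\alpha_0\in\mathbb R^n$, any $1\le S\le n$ and any $0<\delta\le1/2$. If*

$$m\ge C\,S\log n\cdot\log^7(2/\delta),$$

*then with probability at least $1-\delta$ its output satisfies*

$$\|\hat\alpha-\alpha_0\|_2\le C\,\sigma_S(\alpha_0).$$

*In particular, an $S$-sparse $\alpha_0$ is recovered exactly, whatever its signs and magnitudes. The decoder consists of $n$ linear programs and polynomially many least-squares and median computations.*

For constant $\delta$, such a guarantee requires $m\ge cS\log(n/S)$ with any non-adaptive linear measurements and any decoder [15]. The order is therefore optimal for $S\le n^{1-\varepsilon}$. The next theorem shows that (1.2) has to be replaced.

**THEOREM 2.2.**

*Let $n$ be even and sufficiently large, and let $S\le m\le n^{1/10}$. There are an orthonormal basis $\Psi$ and a set $\Gamma$ of size $S$ with the following property. Let $\mathcal E$ be the event that some vector with support exactly $\Gamma$ minimizes (1.2) for its own measurements.*

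*(a) If $S\ge2$ and $m\le cS\log S\log n$, then $\Pr(\mathcal E)\le C/\log^2S$.*

*(b) If $S=1$, then $\Pr(\mathcal E)\le1-c/\sqrt m$.*

Theorem 2.1 of [1] asserts that (1.2) succeeds for random signs with probability $1-O(\delta)$ once $m\ge C_0S\log(n/\delta)$ and $m\ge C_0'\log^3(n/\delta)$. Fix $\delta$, and take $S=\lfloor n^{1/20}\rfloor$ and $m=\lceil C_0S\log(n/\delta)\rceil$. Both conditions hold for large $n$, but by (a) the success probability tends to zero. The argument in [1] treats rows that share one filter as independent, and it bounds the coherence of the first branch only.

Our Theorem 2.1 depends on $\delta$ less favourably than the bound asserted in [1]. If computation is unrestricted, that loss disappears.

**PROPOSITION 2.3.**

*Fix $\Psi$. If $m\ge C(S\log(en/S)+\log(1/\delta))$, then with probability at least $1-\delta$ the matrix $\Phi\Psi$ is injective on the set of all $S$-sparse vectors.*

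## III. PROOFS

### 3.1 PRELIMINARIES

Functions on $\mathbb Z_n$ carry the normalized inner product $\langle f,g\rangle=n^{-1}\sum_tf(t)g(t)$, with norm $\|\cdot\|$. Put

$$\tau_sg(t)=g(t-s),\qquad T_\eta=n^{-1/2}\sum_s\eta_s\tau_s,\qquad T=T_\xi .$$

For fixed $g$ and $t$, we have $Tg(t)\sim N(0,\|g\|^2)$. The rescaled columns $f_j=\sqrt n\,\psi_j$ of $\Psi$ are orthonormal. Write $\alpha_0=(\alpha_j)_{j=1}^n$ and $f=\sum_j\alpha_jf_j$. The two branches then sample $Tf$ and $f$.

The character $e_\omega(t)=e^{2\pi i\omega t/n}$ is an eigenvector of $T$, with eigenvalue $\hat\xi(\omega)$. These eigenvalues are independent over the pairs $\{\omega,-\omega\}$. They are standard real Gaussian when $\omega=-\omega$, and standard complex Gaussian otherwise.

**Gaussian calculus.** Norms $L^p$ refer to $\xi$. For a random function $F$ on $\mathbb Z_n$, set $\|F\|_{L^p}=(\mathrm E\|F\|^p)^{1/p}$. The Ornstein–Uhlenbeck operator is

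$$P_\theta F(\xi)=\mathrm E_\zeta F(\theta\xi+\sqrt{1-\theta^2}\,\zeta),\qquad \zeta\sim N(0,I_n).$$

It multiplies the Hermite component of degree $k$ by $\theta^k$, while $N=\xi\cdot\nabla-\Delta$ multiplies that component by $k$. We use Nelson's inequality [16]: $\|P_\theta V\|_{L^p}\le\|V\|_{L^2}$ whenever $p\ge2$ and $\theta^2(p-1)\le1$.

**LEMMA 3.1** (Tropp [17, Lemmas 3.4 and 5.8]).

*Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $B$. For all real $\theta$,*

$$\mathrm E\operatorname{tr}e^{\theta Y}\le\operatorname{tr}\exp\big(B^{-1}(e^{\theta B}-1)\mathrm EY\big).$$

Taking $\theta=\pm1/B$ gives three consequences, which we also apply to quadratic forms.

- If $\mathrm EY\preceq aI$, the expected number of eigenvalues above $3a$ is at most $De^{-a/B}$.
- If $\mathrm EY\succeq aI$, the expected number of eigenvalues below $a/2$ is at most $De^{-a/(8B)}$.
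- $\mathrm E\|Y\|\le2\|\mathrm EY\|+B\log D$.

**LEMMA 3.2.**

*Let $(x_i,z_i)$, $i\le M$, be i.i.d. pairs of vectors of dimension at most $n$, where $z_1$ takes at most $n$ values. Suppose that*

$$\mathrm Ex_1x_1^*\preceq I,\qquad \mathrm Ez_1z_1^*\preceq I,\qquad \|x_1\|^2\le M/\log^3n,\qquad\|z_1\|^2\le M.$$

*Then $X=M^{-1}\sum_ix_iz_i^*$ satisfies $\mathrm E\|X\|\le C$.*

*Proof:* Since $\|\mathrm EX\|\le1$, symmetrization allows us to assume that each $x_i$ carries an independent random sign. Let $X_I$ be the part of the sum indexed by $I$, and let $Y=M^{-1}\sum_ix_ix_i^*$. Lemma 3.1 gives $\mathrm E\|Y\|\le3$.

In the expansion of $XX^*$, the diagonal terms sum to a matrix $\preceq Y$. The remaining terms sum to $4\mathrm E_I X_IX_J^*$, where $I$ is a uniformly random subset and $J=I^c$. For fixed $I$, Cauchy–Schwarz gives

$$\|X_IX_J^*\|^2\le\|Y\|\,\|Y'\|,\qquad Y'=M^{-1}\sum_{i\in I}(X_Jz_i)(X_Jz_i)^*.$$

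Conditioning on $X_J$ and applying Lemma 3.1,

$$\mathrm E\|Y'\|\le2\mathrm E\|X_J\|^2+\frac{\log n}M\,\mathrm E\max_z\|X_Jz\|^2,$$

where $z$ ranges over the values of $z_1$.

Put $\beta^2=M/\log^3n$. The vector $X_Jz$ is a sum of independent centered vectors of norm at most $\beta$, whose second moments sum to at most $\beta^2\|z\|^2/M\le\beta^2$. Bernstein's inequality [17, Theorem 1.6] gives

$$\Pr(\|X_Jz\|>u\beta)\le(n+1)e^{-u^2/(2+u)}.$$

Hence $\mathrm E\max_z\|X_Jz\|^2\le C\beta^2\log^2n$. Also $\mathrm E\|X_J\|^2\le\mathrm E\|X\|^2$ by Jensen's inequality. Altogether $\mathrm E\|X\|^2\le C+C(\mathrm E\|X\|^2)^{1/2}$, which proves the lemma. ∎

### 3.2 COHERENCE BOUNDS

The columns of $H_c\Psi$ need not have small entries, so we bound the entries of a dual system instead. Fix an integer $q\ge2$. Set $\rho_*=1/(4\sqrt q)$ and $v=Cq^{3/2}$, with $C$ sufficiently large.

**LEMMA 3.3.**

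*For each $j$ there are functions $b^1,b^2$ on $\mathbb Z_n$, depending on $\xi$, and a scalar $V_j(\xi)\ge0$ with $\|V_j\|_{L^2}\le1$, such that almost surely*

$$T^*b^1+b^2=f_j,\qquad \max(\|b^1\|_\infty,\|b^2\|_\infty)\le v\,P_{\rho_*}V_j .$$

*Proof:* For a random function $F$ with Hermite components $F^{(k)}$, put

$$|F|_\rho^2=\sum_k\rho^{-2k}\|F^{(k)}\|_{L^2}^2,$$

so that $|P_\rho G|_\rho=\|G\|_{L^2}$. Let $0<\rho<\rho'<1$, $\theta=\rho/\rho'$ and $D=2/(\rho'\sqrt{1-\theta^2})$. We need three facts.

*(i) $|T^*F|_{\rho'}\le D|F|_\rho$.* Write

$$T^*=n^{-1/2}\sum_s\partial_s\tau_{-s}+n^{-1/2}\sum_s(\xi_s-\partial_s)\tau_{-s}.$$

By Cauchy–Schwarz, $\|n^{-1/2}\sum_s\partial_s\tau_{\pm s}F\|^2\le\sum_s\|\partial_sF\|^2$. So the first operator maps degree $k$ to degree $k-1$ with norm at most $\sqrt k$. The second is the adjoint of an operator of this kind, so it maps degree $k$ to degree $k+1$ with norm at most $\sqrt{k+1}$. Now use $(k+1)\theta^{2k}\le(1-\theta^2)^{-1}$.

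*(ii) A commutator identity.* Let $U=n^{-1/2}\sum_s(\xi_s-\partial_s)\tau_s$. Shifts commute with each other, and $[\xi_u,\xi_s-\partial_s]=\delta_{us}$. Therefore

$$F=T^*(UF)-U(T^*F). \tag{3.1}$$

This holds for polynomials. By the estimates in (i), it extends to every $F$ with $|F|_\rho<\infty$.

*(iii) $UF$ is nearly bounded.* Write $\xi=\theta\xi'+\sqrt{1-\theta^2}\,\zeta$, with $\xi',\zeta$ independent standard Gaussian vectors. Integration by parts in $\zeta$ against a test function of $\xi$ gives

$$UP_\theta G(\xi)=(1-\theta^2)^{-1/2}\,\mathrm E[\,T_\zeta G(\xi')\mid\xi\,]. \tag{3.2}$$

Let $F=P_\rho G$. Since $U$ raises the degree by one, $UF=\rho'^{-1}P_{\rho'}UP_\theta G$.

Given $\xi'$, each value of $T_\zeta G(\xi')$ has law $N(0,\|G(\xi')\|^2)$. Split this function according to whether its absolute value is at most $\Lambda\|G(\xi')\|$. A standard Gaussian $Z$ satisfies $\mathrm EZ^21_{|Z|>\Lambda}\le15\Lambda^{-4}$. We obtain $UF=b+e$ with

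$$\|b\|_\infty\le\tfrac12\Lambda D\,P_\rho(\|G\|),\qquad |e|_{\rho'}\le2\Lambda^{-2}D\,|F|_\rho. \tag{3.3}$$

We now iterate. Put $\rho_i=\rho_*(i+1)/(i+2)$, so that $\rho_i/\rho_{i+1}=1-(i+2)^{-2}$. For $i\le3k+2$, the constant $D$ of the pair $(\rho_i,\rho_{i+1})$ is at most $D_k=16(k+1)/\rho_*$.

Start from $F_0=f_j$, and suppose that $|F_k|_{\rho_{3k}}\le2^{-k}$. By (i), $|T^*F_k|_{\rho_{3k+1}}\le D_k2^{-k}$. Apply (3.3) with the pair $(\rho_{3k+1},\rho_{3k+2})$ and $\Lambda=3D_k$ to write

$$UF_k=b_k^1+e^1,\qquad -UT^*F_k=b_k^2+e^2.$$

Set $F_{k+1}=T^*e^1+e^2$. By (3.1) and (i),

$$F_k=T^*b_k^1+b_k^2+F_{k+1},\qquad |F_{k+1}|_{\rho_{3k+3}}\le4\Lambda^{-2}D_k^22^{-k}\le2^{-k-1}.$$

Since $\rho_{3k+1}<\rho_*$, each $\|b_k^i\|_\infty$ is bounded by $P_{\rho_*}$ applied to a nonnegative variable of $L^2$ norm at most $2D_k^32^{-k}$. These norms sum to at most $C\rho_*^{-3}\le v$. Thus the series $b^i=\sum_kb_k^i$ converge almost surely and have the required properties. ∎

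Put $u_j=1+P_{\rho_*}V_j$ and $\tilde V=P_{1/2}V_j$. By the Hermite expansion, $\tilde V$, $|\nabla\tilde V|$ and $N\tilde V$ have $L^2$ norm at most one. The operator $P_{2\rho_*}$ commutes with $N$ and satisfies $|\nabla P_{2\rho_*}\tilde V|\le P_{2\rho_*}|\nabla\tilde V|$. Nelson's inequality therefore gives

$$\|u_j\|_{L^{4q}}+\|\nabla u_j\|_{L^{4q}}+\|Nu_j\|_{L^{4q}}\le4. \tag{3.4}$$

Let $\Gamma$ index the $S$ largest $|\alpha_j|$, and put $\sigma=\sigma_S(\alpha_0)$ and $\lambda_*=\sigma/(v\sqrt S)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\mu\in2^{\mathbb Z}$, define

$$G_\mu=\sum_{j\in\Gamma}\chi\Big(\frac{|\alpha_j|}{3vu_j\mu}\Big)\alpha_jf_j+\sum_{j\notin\Gamma}\alpha_jf_j .$$

This represents the part of $f$ that may still be undetected at resolution $\mu$. The next lemma will bound the total cost of detection.

**LEMMA 3.4.**

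*With probability at least $1-2e^{-q}$,*

$$\sum_{j\in\Gamma}u_j^2\le CS,\qquad \sum_{\mu\in2^{\mathbb Z},\ \mu\ge\lambda_*}\frac{\|G_\mu\|^2+\|TG_\mu\|^2}{\mu^2}\le Cq^4S .$$

*Proof:* The difficulty is that $G_\mu$ depends on $T$. By (3.2) and the Gaussian moment bound,

$$\|UP_\theta G\|_{L^q}\le\sqrt{q/(1-\theta^2)}\,\|G\|_{L^q}.$$

We also have $F=\int_0^1P_\theta(F+NF)\,d\theta$ and $T=U+n^{-1/2}\sum_s\partial_s\tau_s$. Hence

$$\|TF\|_{L^q}\le2\sqrt q\,\|F+NF\|_{L^q}+\Big\|\big(\textstyle\sum_s\|\partial_sF\|^2\big)^{1/2}\Big\|_{L^q}.$$

For $F=\sum_jc_j(\xi)\alpha_jf_j$, orthonormality and the triangle inequality in $L^{q/2}$ now give

$$\|F\|_{L^q}^2+\|TF\|_{L^q}^2\le Cq\sum_j\alpha_j^2\,\big\||c_j|+|\nabla c_j|+|Nc_j|\big\|_{L^q}^2. \tag{3.5}$$

Apply (3.5) to $G_\mu$, divide by $\mu^2$, and sum over $\mu\ge\lambda_*$. The indices outside $\Gamma$ have $c_j=1$. They contribute at most $Cq\sigma^2/\lambda_*^2=Cqv^2S$, and nothing if $\sigma=0$.

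For $j\in\Gamma$ with $\alpha_j\ne0$, we have $c_j=\varphi(u_j)$, where $\varphi(x)=\chi(\beta/x)$ and $\beta=|\alpha_j|/(3v\mu)$. On $[1,\infty)$, the functions $\varphi,\varphi',\varphi''$ are bounded uniformly in $\beta$ and vanish for $x<\beta/2$. Since $N\varphi(u)=\varphi'(u)Nu-\varphi''(u)|\nabla u|^2$,

$$|c_j|+|\nabla c_j|+|Nc_j|\le C\min(1,\beta^{-2})\,u_j^2\,(1+|\nabla u_j|^2+|Nu_j|).$$

By (3.4) and Hölder's inequality, the $L^q$ norm of this expression is at most $C\min(1,\beta^{-2})$. As $\mu$ varies, $\beta$ runs through a geometric progression of ratio two. Index $j$ therefore contributes at most

$$Cqv^2\sum_\beta\min(\beta^2,\beta^{-2})\le Cqv^2.$$

So the second sum in the lemma has $L^{q/2}$ norm at most $Cqv^2S\le Cq^4S$. By (3.4), the first has $L^{q/2}$ norm at most $CS$. Markov's inequality completes the proof. ∎

### 3.3 SPARSE RECOVERY

A *pair* is $(t,t')$, with $t$ and $t'$ independent and uniform on $\mathbb Z_n$. It reveals $Tf(t)$ and $f(t')$. Given $2M$ independent pairs, define the seminorm

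$$[g]^2=\frac1M\sum_{i\le2M}\big(Tg(t_i)^2+g(t_i')^2\big).$$

Put $\ell=\lceil C(\log n+q^2)\rceil$, with $C$ sufficiently large. The first branch can attenuate some frequencies, and the second can miss spikes. We show that together they control any fixed subspace.

**LEMMA 3.5.**

*There is an absolute constant $A$ with the following property. Let $E$ be a fixed subspace of dimension at most $d$, where $d\ge q$, and let $M\ge Cd\ell$. For every filter outside a set of probability $Ce^{-q}$, the pairs satisfy, with probability at least $0.95$,*

$$\|r\|^2+\|Tr\|^2\le A^2[r]^2\qquad\text{for all }r\in E. \tag{3.6}$$

*Proof:* Let $\varepsilon=1/300$ and $W=\{\omega:|\hat\xi(\omega)|\le\varepsilon^2\}$. Each $\{\omega,-\omega\}$ lies in $W$ independently, with probability at most $\varepsilon^2$. On a larger probability space we may therefore assume $W\subset W_1\cap W_2$, where $W_1,W_2$ are independent and each contains every $\{\omega,-\omega\}$ independently with probability $\varepsilon$. Write $\Pi_W$ for the Fourier projection onto $W$.

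For a fixed set $Z\subset\mathbb Z_n$, the form $r\mapsto\|\Pi_{W_i}1_Zr\|^2$ has mean at most $\varepsilon\|r\|^2$. It is a sum of independent forms of norm at most $2|Z|/n$. Whenever it is at most $3\varepsilon\|r\|^2$, splitting $\langle1_Zr,r\rangle$ over $W_i$ and its complement gives

$$\|1_Zr\|^2\le0.1\|r\|^2+\|r\|\,\|\Pi_{W_i^c}r\|. \tag{3.7}$$

Let $[g]_1^2$ and $[g]_2^2$ be the averages of $g(t_i')^2$ over the first and the last $M$ pairs. Define $a(t)\in E$ by $\langle a(t),r\rangle=r(t)$ for $r\in E$. The average of $\|a(t)\|^2$ over $t$ is $\dim E$.

*Step 1: all but a few directions.* Let $Z=\{t:\|a(t)\|^2>d\sqrt\ell\}$, so that $|Z|/n\le\ell^{-1/2}$. On $E$, the form $[1_{Z^c}r]_1^2+\|1_Zr\|^2$ has mean $\|r\|^2$. It is a sum of $M$ independent forms of norm at most $2\ell^{-1/2}$.

By Lemma 3.1, there is a subspace of $E$, of expected codimension at most $2de^{-c\sqrt\ell}$, on which this form is at least $\|r\|^2/2$ and (3.7) holds with $i=1$. A unit vector in that subspace satisfies $0.4\le[r]_1^2+\|\Pi_{W_1^c}r\|$, and hence

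$$Q(r):=[r]_1^2+\|\Pi_{W_1^c}r\|^2\ge1/25.$$

Let $E'\subset E$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/25$. By the min–max principle and Markov's inequality, $\dim E'\le d\ell^{-3}$ except with probability $2\ell^3e^{-c\sqrt\ell}\le e^{-q}$.

*Step 2: the remaining directions.* Condition on such a $W_1$ and first $M$ pairs. Let $a'(t)$ be the projection of $a(t)$ onto $E'$, and put

$$Z'=\{t:\|a(t)\|^2>d\ell\ \text{ or }\ \|a'(t)\|^2>d\ell^{-2}\}.$$

Then $|Z'|/n\le2/\ell$. Apply Lemma 3.1 again, now with summands of norm at most $4/\ell$. Except with probability $3ne^{-c\ell}\le e^{-q}$, inequality (3.7) holds on all of $E$ for $Z'$ and $W_2$, and

$$\tfrac12\|r'\|^2\le[1_{Z'^c}r']_2^2+\|1_{Z'}r'\|^2\le3\|r'\|^2\qquad(r'\in E'). \tag{3.8}$$

Lemma 3.2 applies to $X=M^{-1}\sum_{i>M}1_{Z'^c}(t_i')\,a'(t_i')a(t_i')^*$. So $\|X\|\le C$ with conditional probability at least $0.99$, even if we also condition on $\xi$.

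Assume these events. Suppose that a unit vector $r\in E$ has $[r]_1$, $[r]_2$ and $\|\Pi_{W^c}r\|$ all at most $\theta$. Write $r=r'+r''$ with $r'\in E'$ and $r''\perp E'$. Since $Q(r)\le2\theta^2$, we have $\|r''\|\le8\theta$. For $g=1_{Z'^c}r'$, (3.7) and (3.8) give

$$[g]_2^2\ge\tfrac12(1-64\theta^2)-0.1-9\theta .$$

On the other hand,

$$[g]_2^2=\frac1M\sum_{i>M}g(t_i')r(t_i')-\langle r',Xr''\rangle\le\sqrt3\,\theta+8\|X\|\theta .$$

These bounds conflict when $\theta$ is a small absolute constant. Since $\|\Pi_{W^c}r\|\le\varepsilon^{-2}\|Tr\|$, there is an absolute $C_1$ such that

$$\|r\|^2\le C_1([r]^2+\|Tr\|^2)\qquad(r\in E). \tag{3.9}$$

*Step 3: the filtered branch.* For each $t$, the functional $r\mapsto Tr(t)$ is represented by a standard Gaussian vector in $E$. Except with probability $ne^{-\ell}$, all these vectors have squared norm at most $C(d+\ell)$. Fix such a filter, and put $\eta=1/(2C_1)$.

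Apply Lemma 3.1 to $M^{-1}\sum_{i\le M}(Tr(t_i)^2+\eta\|r\|^2)$, using its mean $\|Tr\|^2+\eta\|r\|^2$ as the squared norm on $E$. The summands have norm at most $C(d+\ell)/M$. If the constant in the hypothesis on $M$ is large enough, then

$$\|Tr\|^2\le2[r]^2+\eta\|r\|^2\qquad(r\in E),$$

except with probability $\min(d,n)e^{-2\min(d,\ell)}\le e^{-q}$. Together with (3.9), this gives (3.6).

Apart from the event concerning $X$, the total failure probability is at most $4e^{-q}$. By Markov's inequality, its conditional probability given $\xi$ is at most $0.01$ outside a set of filters of probability $400e^{-q}$. ∎

**The decoder.** For each $j$, use linear programming to minimize $\max(\|b_j^1\|_\infty,\|b_j^2\|_\infty)$ subject to $T^*b_j^1+b_j^2=f_j$. Let $w_j$ be the larger of this minimum and $1$. Lemma 3.3 gives $w_j\le vu_j$ almost surely.

For a known function $h$ and an integer $k$, a *test of size $k$* works as follows. Put $r=f-h$, and take $\ell$ groups of $4k$ unused pairs. For each $j$, average

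$$\langle f_j,h\rangle+b_j^1(t)\,Tr(t)+b_j^2(t')\,r(t')$$

within each group, and let $\tilde\alpha_j$ be the median of the $\ell$ averages.

The displayed variable has mean $\alpha_j$ and variance at most $w_j^2(\|r\|^2+\|Tr\|^2)$. Suppose that $\|r\|^2+\|Tr\|^2\le k\lambda^2$. Chebyshev's and Hoeffding's inequalities then show that, given the past,

$$|\tilde\alpha_j-\alpha_j|\le w_j\lambda\quad\text{for all }j \tag{3.10}$$

except with probability $ne^{-\ell/8}$.

Let $K=\lceil Cq^4\rceil$, $d=KS+1$ and $M=\lceil Cd\ell\rceil$. One *run* reserves $2M$ pairs to define $[\cdot]$, starts with $J=\emptyset$, and repeats the following round.

1. Minimize $[f-h]$ over $h\in\operatorname{span}\{f_j:j\in J\}$, and set $R=A[f-h]$. If $R=0$, output the coefficients of $h$ and stop.
2. Let the level $\lambda$ be the largest element of $2^{\mathbb Z}$ that is at most $R$ and at most half the previous level, if there is one. Set $k=\lceil R^2/\lambda^2\rceil$.
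3. If the values of $k$ so far, including this one, sum to at most $KS$, perform a test of size $k$. Add to $J$ every $j$ with $|\tilde\alpha_j|>2w_j\lambda$.
4. Otherwise, perform a final test of size $KS$. Output $\tilde\alpha$ with every entry satisfying $|\tilde\alpha_j|\le2w_jR/\sqrt{KS}$ set to zero, and stop.

Since $k\ge1$, a run has at most $KS+1$ rounds. It uses at most $2M+8KS\ell\le Cq^4S\ell$ pairs.

**Proof of Theorem 2.1.** Let $\Gamma^*$ index the $\min(KS,n)$ largest $|\alpha_j|$, and let $E$ be spanned by $f$ and $\{f_j:j\in\Gamma^*\}$. Fix a filter for which Lemmas 3.4 and 3.5 apply. Averaging over the pairs gives $\mathrm E[g]^2=2(\|g\|^2+\|Tg\|^2)$. So, if the constant in $K$ is large, Markov's inequality gives

$$8A^2\sum_{\mu\ge\lambda_*}[G_\mu]^2/\mu^2\le KS \tag{3.11}$$

with probability at least $0.95$. Also $(KS+1)ne^{-\ell/8}\le0.05$. Hence, with probability at least $0.85$, a run satisfies (3.6) and (3.11), and (3.10) holds in every test whose hypothesis is met. Consider such a run.

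*All tests are valid.* We show by induction that $J\subset\Gamma^*$ and that $|J|$ is at most the sum of the earlier values of $k$. Given this, $r=f-h$ lies in $E$, so

$$\|r\|^2+\|Tr\|^2\le R^2\le k\lambda^2.$$

Thus (3.10) holds in step 3, and each added index has $|\alpha_j|>w_j\lambda\ge\lambda$. At most $\|r\|^2/\lambda^2\le k$ indices outside $J$ have $|\alpha_j|>\lambda$. The set $\{j:|\alpha_j|>\lambda\}$ therefore has at most $|J|+k\le KS$ elements, and so it lies in $\Gamma^*$. This completes the induction. The final test is also valid, with $R/\sqrt{KS}$ in place of $\lambda$.

*The budget lasts down to level $\lambda_*$.* When step 2 selects $\lambda$, every $j\notin J$ has $|\alpha_j|\le6w_j\lambda$. If $\lambda$ is half the previous level, this follows from (3.10) for the previous test. Otherwise $|\alpha_j|\le R<2\lambda$.

For $\mu\ge2\lambda$, the function $f-G_\mu$ involves only indices with $|\alpha_j|>3vu_j\mu\ge6w_j\lambda$, and these belong to $J$. The minimality of $h$ gives

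$$R\le A[G_\mu]\qquad(\mu\ge2\lambda). \tag{3.12}$$

In particular, $k\le2R^2/\lambda^2\le8A^2[G_{2\lambda}]^2/(2\lambda)^2$. The levels strictly decrease, so by (3.11) step 4 cannot occur while $\lambda\ge\lambda_*$.

*The error.* If the run stops in step 1, then $h=f$ by (3.6). This must happen when $\sigma=0$.

Otherwise it stops at a level $\lambda<\lambda_*$. The least $\mu\in2^{\mathbb Z}$ with $\mu\ge\lambda_*$ satisfies $2\lambda\le\mu<2\lambda_*$. So (3.11) and (3.12) give $R^2\le KS\lambda_*^2$. By (3.10), the output has error at most $\min(|\alpha_j|,3w_j\lambda_*)$ in coordinate $j$. Its squared error is therefore at most

$$\sigma^2+9\lambda_*^2v^2\sum_{j\in\Gamma}u_j^2\le C\sigma^2 .$$

*Repetition.* Perform $8q$ runs on independent pairs. Except with probability $e^{-q}$, more than half of the outputs lie within $C\sigma$ of $\alpha_0$. Return the output that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $2C\sigma$ and contains a good output, so its center is within $3C\sigma$ of $\alpha_0$.

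*Obtaining the pairs from $\Omega$.* In all we need $Cq^5S(\log n+q^2)\le Cq^7S\log n$ pairs. Except with probability $2e^{-m/8}$, the set $\Omega$ contains at least $m/4$ rows of each branch. Given their sizes, its two parts are independent uniform subsets of $\mathbb Z_n$.

Put each part in random order. When $i$ distinct points of it have been used, repeat a uniformly chosen one of them with probability $i/n$, and otherwise take the next point. This produces at least $m/4$ independent pairs.

The total failure probability is at most $Ce^{-q}$. Taking $q=\lceil\log(C/\delta)\rceil$ proves the theorem. ∎

**Proof of Proposition 2.3.** Every minor of $H$ is a nonzero polynomial in $\xi$. Indeed, a variable that occurs $k\ge1$ times in a square submatrix occupies distinct rows and columns. The coefficient of its $k$-th power is, up to sign, the complementary minor, which is nonzero by induction.

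Almost surely, then, any $n$ rows of $H_c$ are linearly independent. So $H_cx$ has more than $n$ nonzero entries for every $x\ne0$.

Fix the span of $\min(2S,n)$ columns of $\Psi$, and reveal the rows in $\Omega$ one at a time. As long as the revealed rows have a nonzero kernel in this span, the next row lowers its dimension with probability at least $1/2$. For $m\ge8S$, a nonzero kernel survives with probability at most $e^{-m/8}$. A union bound over at most $(en/S)^{2S}$ spans completes the proof. ∎

### 3.4 FAILURE OF ℓ₁ MINIMIZATION

**Proof of Theorem 2.2.** Take the real Fourier basis on the even frequencies. Complete it with the spikes

$$\phi_t=\sqrt{n/2}\,(1_{\{t\}}-1_{\{t+n/2\}}),\qquad0\le t<n/2,$$

which span the odd frequencies. Let $\mathcal G=\{0,2,\dots,2(S-1)\}$. Let $\Gamma$ index the constant function and the cosines with nonzero frequency in $\mathcal G$.

Let $\Omega_1,\Omega_2$ be the sampled times in the two branches. For $p\in\mathbb R^{\Omega_1}$, write $\check p(\omega)=\sum_tp_te_\omega(t)$. Call an even frequency $0<\omega<n/2$ *loud* if $|\hat\xi(\omega)|^2\ge\frac12\log n$. With probability $1-O(n^{-1/2})$, the following hold.

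1. No two sampled times are congruent modulo $n/2$, and $\max_s|\xi_s|\le\log n$.
2. For every $p$, we have $\sum_{\omega\in\mathcal G}|\check p(\omega)|^2\le C(m+S\log n)\|p\|_2^2$.
3. For every $p$, some loud $\omega$ has $|\check p(\omega)|^2\ge\|p\|_2^2/10$.

The first follows from a union bound. For the second, we may take the rows to be i.i.d., at a cost of $m^2/n$ in probability. Then apply Lemma 3.1 to the outer products of the vectors $(e_\omega(t))_{\omega\in\mathcal G}$, with $B=S$ and $a=m+2S\log n$.

For the third, fix times as in property 1. By Parseval's identity and conjugate symmetry, the sum of $|\check p(\omega)|^2$ over even $0<\omega<n/2$ is at least $(n/4-m)\|p\|_2^2\ge n\|p\|_2^2/5$. These frequencies are loud independently, each with probability $n^{-1/2}$. Lemma 3.1 with $B=m$ shows that, with the required probability, the sum over loud frequencies is at least $\sqrt n\|p\|_2^2/10$ for all $p$. By Chebyshev's inequality, there are at most $\sqrt n$ loud frequencies except with probability $O(n^{-1/2})$.

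Assume properties 1–3 and $\mathcal E$. Linear programming duality gives a functional

$$\pi(g)=\sum_{t\in\Omega_1}p_t\,Tg(t)+\sum_{t\in\Omega_2}z_t\,g(t)$$

with $|\pi(f_j)|\le1$ for all $j$, and equality for $j\in\Gamma$.

Evaluating $\pi$ on the spike through $t\in\Omega_2$ gives $\sqrt{n/2}\,|z_t|\le1+\sqrt2\,\|p\|_1\log n$. Since $m\le n^{1/10}$,

$$\|z\|_1\le n^{-1/4}(1+\|p\|_2).$$

Moreover, $|\pi(e_\omega)-\hat\xi(\omega)\check p(\omega)|\le\|z\|_1$ for every $\omega$. A loud frequency has $|\pi(e_\omega)|\le1$, so property 3 gives

$$\sqrt{(\log n)/20}\;\|p\|_2\le1+\|z\|_1.$$

Consequently $\|p\|_2^2\le C/\log n$ and $\|z\|_1\le0.2$.

For $\omega\in\mathcal G$ we have $|\pi(e_\omega)|\ge1/\sqrt2$, and hence $|\hat\xi(\omega)\check p(\omega)|\ge1/2$. Property 2 now yields

$$\sum_{\omega\in\mathcal G}|\hat\xi(\omega)|^{-2}\le C\Big(\frac m{\log n}+S\Big). \tag{3.13}$$

For (a), the variables $|\hat\xi(\omega)|^2$ with $\omega\in\mathcal G\setminus\{0\}$ are independent standard exponentials. Each $\min(|\hat\xi(\omega)|^{-2},S)$ has mean at least $(\log S)/e$ and second moment at most $2S$. By Chebyshev's inequality, the left side of (3.13) is at least $(S\log S)/12$ except with probability $C/\log^2S$. This contradicts (3.13) when $c$ is small and $S$ exceeds an absolute constant. Smaller $S$ are covered by enlarging $C$.

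For (b), (3.13) forces $|\hat\xi(0)|\ge c/\sqrt m$. Since $\hat\xi(0)$ is a standard real Gaussian, this fails with probability at least $c'/\sqrt m$, which dominates the $O(n^{-1/2})$ exceptional probability. ∎

## IV. CONCLUSIONS

The two-branch Gaussian filter of [1] is universal at the rate $S\log n$, although ℓ₁ minimization does not attain this rate. A stagewise decoder built on bounded dual functions does, for arbitrary signs, at every sparsity level, and with error proportional to the best $S$-term error.

Theorem 2.1 concerns a fixed signal, a Gaussian filter and noiseless samples. We have not determined whether a polynomial-time decoder can avoid the factor $\log^7(2/\delta)$.
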